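# Teaching Classification Tasks with Variance-Normalized Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Wittner and Denker proved that gradient descent on a well formed error function solves every separable classification task. They then advised dividing each margin by a running estimate of its spread. We ask what this advice does to their theorem. Our networks have no hidden units and learn in continuous time, and the estimated standard deviation is held constant when the gradient is taken. The error function is any smooth well formed one satisfying a mild decay condition, for instance the entropy error. We show that the guarantee survives if and only if the estimate becomes arbitrarily stale, in a precise sense that excludes plain and exponentially weighted averages. With an up-to-date estimate, the dynamics can be essentially arbitrary. On a suitable separable two-category task with $n+1$ inputs, the normalized margin of one training vector obeys any prescribed smooth differential equation of order $n\ge2$, to any accuracy on any bounded region. Three inputs suffice for stable cycles, and every smooth flow on a closed $d$-manifold can be approximated on an attractor using $2d+2$ inputs.

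## The Classification Task

A network without hidden units has an output $o_j$, linear in the weights, for each category $j$. An input of category $c$ is classified correctly when all its *margins* $o_c-o_j$, $j\ne c$, are positive. We write each margin as $\mathbf w\cdot\mathbf v$, where $\mathbf w$ collects all the weights, and call $\mathbf v$ a *training vector*. The training vectors form a finite list $F$, in which repetitions are allowed. The solution set is

$$W:=\{\mathbf w:\ \mathbf w\cdot\mathbf v>0\text{ for all }\mathbf v\in F\},$$

and $F$ is *separable* if $W$ is not empty.

Let $f:=-h'$. Following Wittner and Denker [1], we call $h$ *well formed* if $f\ge0$, if $f\ge\epsilon>0$ on $(-\infty,0]$, and if $h$ is bounded below. They proved that gradient descent on $\sum_{\mathbf v}h(\mathbf w\cdot\mathbf v)$ then enters $W$ whenever $F$ is separable. We assume throughout that $h$ is well formed and infinitely differentiable, and that

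$$s^kh^{(k)}(s)\to0\quad\text{as }s\to+\infty,\qquad k=1,2,\dots \tag{1}$$

The entropy error $h(s)=\log(1+e^{-s})$ is an example.

Their paper closes with a proposal. Because a margin has no natural unit, it should be divided by a running estimate of its spread before $h$ is applied. They do not analyze the resulting rule.

Related devices have since become common. Elsayed et al. [2] divide margins by a gradient norm that is held constant during differentiation. Ioffe and Szegedy [3] and Ioffe [4] observed that normalizing outside the gradient computation can make the parameters blow up. When the normalization is differentiated, Cao et al. [5] determined the limit for linear classifiers, and Lobacheva et al. [6] found periodic behavior caused by finite steps and weight decay. Arbitrary dynamics are known for learning in games [7] and for circuits with a freely chosen feedback [8]. We know of no such result for a linear classifier on fixed data. Here the error can be convex, and the only departure from gradient descent is one stored number.

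## A Class of Normalized Algorithms

We read the proposal as follows. The spread is a standard deviation; [1] calls it a variance, but only the square root cancels the units. It is taken over the inputs of one category. Being a stored number, it is not differentiated.

So $F$ is divided into groups $F_p$, one for each pair $(c,j)$. Let $V_p(\mathbf w)=\mathbf w\cdot\Sigma_p\mathbf w$ be the variance of $\mathbf w\cdot\mathbf v$ over $F_p$. The *normalized rule* is

$$\dot{\mathbf w}=\sum_p\sum_{\mathbf v\in F_p}f\!\left(\frac{\mathbf w\cdot\mathbf v}{\sigma_p}\right)\frac{\mathbf v}{\sigma_p},\qquad \frac{d}{dt}\sigma_p^2=\alpha(t)\left(V_p(\mathbf w)-\sigma_p^2\right), \tag{2}$$

where $\sigma_p(0)>0$ and the forgetting rate $\alpha\ge0$ is continuous. By (1), $C_0:=\sup_s sf(s)$ is finite. Taking the inner product of (2) with $\mathbf w$ gives

$$|\mathbf w(t)|^2\le|\mathbf w(0)|^2+2|F|C_0\,t. \tag{3}$$

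In particular, solutions exist for all time.

The *date* of the estimate is the running average of time itself:

$$\dot\theta=\alpha(t)(t-\theta),\qquad\theta(0)=0. \tag{4}$$

It is non-decreasing and at most $t$. For constant $\alpha>0$ we have $\theta/t\to1$, and for the plain average $\alpha=1/(1+t)$ we have $\theta/t\to1/2$. Since averaging is linear and preserves order,

$$V_p\le C(1+t)\text{ so far, and }\sigma_p^2(0)\le C\quad\Longrightarrow\quad\sigma_p^2\le C(1+\theta). \tag{5}$$

The same holds with all three inequalities reversed.

Our counter-examples have a single group, so we drop the index $p$ in them. Every one-group list $F$ arises from a two-category task: take $\frac12F$ and $-\frac12F$ as the categories, and let $\mathbf w$ be half the difference of the two output units' weight vectors.

## Failure Using Recent Estimates

**Proposition 1** *If $\liminf_{t\to\infty}\theta(t)/t>0$, there are three separable vectors in the plane, and initial weights, for which the normalized rule never enters $W$. The initial estimate can be taken to be exact.*

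Choose $\mu>0$ with $1+\theta\ge\mu(1+t)$ for all $t$. Choose $s_0,f_0>0$ with $f\ge f_0$ on $[0,s_0]$. Put

$$M=\max\bigl(1,\sqrt{6/\mu}\,/s_0\bigr),\qquad C_1=\max(1,6C_0),\qquad C_2=\max_{[-1,0]}f.$$

Fix $\kappa\in(0,1)$ so small that $f_0\sqrt{\kappa/C_1}>M\kappa$. For a small $\eta>0$, let

$$F=\{(1,0),\ (M,0),\ (-\eta,\eta)\},\qquad\mathbf w(0)=(1,0),\qquad\sigma^2(0)=V(\mathbf w(0)).$$

The vector $(1,2)$ lies in $W$. We claim that for all $t$,

$$w_1>\sqrt{\kappa(1+t)}\qquad\text{and}\qquad w_2<w_1/2. \tag{6}$$

This keeps the third vector misclassified.

Suppose that (6) first fails at time $t$. Until then the three margins span a range of at least $Mw_1$, so $M^2w_1^2/6\le V\le M^2|\mathbf w|^2$. By (3) and (5),

$$\kappa\mu M^2(1+t)/6\ \le\ \sigma^2\ \le\ C_1M^2(1+t). \tag{7}$$

If $\eta$ is small, (3) and (7) put the normalized margin of the third vector in $[-1,0]$. Then $0\le\dot w_2\le\eta C_2/\sigma$, so $w_2\le C\eta\sqrt{1+t}$ with $C$ independent of $\eta$. For small $\eta$, the second inequality in (6) therefore cannot be the one that fails.

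Hence $w_1^2=\kappa(1+t)$. By (7), the number $s=w_1/\sigma$ lies between $\sqrt{\kappa/C_1}/M$ and $s_0$. Provided $\eta C_2\le f_0/2$,

$$\frac{d}{dt}w_1^2\ \ge\ 2s(f_0-\eta C_2)\ \ge\ f_0\sqrt{\kappa/C_1}\,/M\ >\ \kappa.$$

This is impossible at a first time of failure. Q.E.D.

## Arbitrary Dynamics Using Current Estimates

We now let the estimate be exact at all times, $\sigma^2=V(\mathbf w)$. The effect of a lag is considered later. The normalized weight vector $\mathbf x:=\mathbf w/\sigma$ lies on the quadric $Q:=\{V=1\}$ and records the direction of $\mathbf w$. In the time $\tau$ defined by $d\tau=dt/\sigma^2$, it satisfies

$$\mathbf x'=\mathbf G(\mathbf x)-\lambda(\mathbf x)\,\mathbf x,\qquad \mathbf G(\mathbf x):=\sum_{\mathbf v\in F}f(\mathbf x\cdot\mathbf v)\mathbf v,\qquad\lambda(\mathbf x):=\mathbf x\cdot\Sigma\,\mathbf G(\mathbf x). \tag{8}$$

Also $d\sigma^2/dt=2\lambda$. So while $\lambda$ stays between two positive constants, $\tau$ grows like $\log t$.

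Equation (8) is gradient descent with a weight decay whose rate depends on the weights. We shall show that the training set can make this rate follow an arbitrary feedback law.

For a smooth function $\Phi$ on $\mathbb R^n$, let

$$Z_\Phi(\mathbf z):=(z_2,\dots,z_n,\Phi(\mathbf z)).$$

This is the vector field of the equation $z^{(n)}=\Phi(z,z',\dots,z^{(n-1)})$.

**Proposition 2** *Let $n\ge2$ and $r\ge0$ be integers, $\Phi$ a smooth function, $B\subset\mathbb R^n$ a closed ball, and $\varepsilon>0$. There are a separable list $F$ in $\mathbb R^{n+1}$, a vector $\mathbf v^0\in F$, and a smooth embedding $\psi:B\to Q$ with the following properties.*

1. *For $\mathbf z\in B$, $\psi(\mathbf z)\cdot\mathbf v^0=z_1$, and $\psi(\mathbf z)\cdot\mathbf v>0$ for every other $\mathbf v\in F$.*
2. *On $\psi(B)$, $\lambda\ge1/2$.*
3. *In the coordinates $\mathbf z$, the vector field (8) is within $\varepsilon$ of $Z_\Phi$ in $C^r(B)$.*

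Thus $z_1$ is the normalized margin of $\mathbf v^0$, and the task is solved exactly when $z_1>0$. The proof has three steps. We write $O$ for the open positive orthant of $\mathbb R^n$.

**Step 1: weight decay as a control.** The idea of obtaining an arbitrary equation of order $n$ from one feedback signal is taken from Maass, Joshi and Sontag [8].

Consider $sf'(s)/f(s)$ on the largest interval $[0,\bar s)$ where $f>0$. It is continuous and vanishes at $0$. It does not vanish identically, for then $f$ would be a positive constant on $[0,\infty)$ and $h$ would be unbounded below. So we can choose $s_1,\dots,s_n\in(0,\bar s)$, all within distance $1$ of one another, at which it takes distinct values $\kappa_1,\dots,\kappa_n$. Put

$$\mathbf y^*=(s_1,\dots,s_n),\qquad m_i=s_i/f(s_i),\qquad m=\textstyle\sum_i m_i,$$

$$\mathbf H(\mathbf y)=\bigl(m_1f(y_1),\dots,m_nf(y_n)\bigr).$$

Then $\mathbf H(\mathbf y^*)=\mathbf y^*$, and $\mathbf H(\mathbf y)-\mathbf y$ has derivative $A=\operatorname{diag}(\kappa_i-1)$ at $\mathbf y^*$.

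By Vandermonde's determinant, $\mathbf y^*,A\mathbf y^*,\dots,A^{n-1}\mathbf y^*$ is a basis. Choose $\mathbf c$ with

$$\mathbf c\cdot A^j\mathbf y^*=0\quad(0\le j\le n-2),\qquad\mathbf c\cdot A^{n-1}\mathbf y^*=1.$$

Define $\mathbf z=T\boldsymbol\delta$ by $z_j=\mathbf c\cdot A^{j-1}\boldsymbol\delta$. On the basis just found, $T$ is anti-triangular with ones on the anti-diagonal, so it is invertible. Let $\phi(\boldsymbol\delta)=\mathbf c\cdot A^n\boldsymbol\delta-\Phi(T\boldsymbol\delta)$. In the coordinates $\mathbf z$, the system

$$\boldsymbol\delta'=A\boldsymbol\delta-\phi(\boldsymbol\delta)\,\mathbf y^* \tag{9}$$

is exactly $\mathbf z'=Z_\Phi(\mathbf z)$.

For small $\eta>0$, set $\mathbf y=\mathbf y^*+\eta\boldsymbol\delta$ and $\Lambda(\mathbf y)=1+\eta\phi(\boldsymbol\delta)$. The system

$$\mathbf y'=\mathbf H(\mathbf y)-\Lambda(\mathbf y)\,\mathbf y \tag{10}$$

then reads

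$$\boldsymbol\delta'=\frac{\mathbf H(\mathbf y^*+\eta\boldsymbol\delta)-\mathbf y^*}{\eta}-\boldsymbol\delta-\phi(\boldsymbol\delta)(\mathbf y^*+\eta\boldsymbol\delta).$$

As $\eta\to0$, this tends to (9) in $C^r$ on bounded sets.

Let $q(\mathbf y)$ be the variance of the numbers $y_i$ under the weights $m_i/m$. By the choice of the $s_i$, $q(\mathbf y^*)\le1/4$. Fix $\eta$ so small that:

- the system (10), written in the coordinates $\mathbf z$, is within $\varepsilon/2$ of $Z_\Phi$ in $C^r(B)$;
- the set $K:=\mathbf y^*+\eta T^{-1}B$ lies in $O$;
- $q\le1/2$ and $\Lambda\ge3/4$ on $K$.

It remains to imitate (10) on $K$.

**Step 2: building functions from $f$.** We claim that the functions $\mathbf y\mapsto f(\mathbf a\cdot\mathbf y)$, $\mathbf a\in O$, span a dense subspace of $C^r(K)$. As in Cybenko [9], we argue by duality.

Let $\ell$ be a continuous linear functional that annihilates them all. For $\mathbf a\in O$ and $0<\zeta<1$,

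$$\int_0^\infty f(u\,\mathbf a\cdot\mathbf y)\,u^{\zeta-1}du=(\mathbf a\cdot\mathbf y)^{-\zeta}\int_0^\infty f(s)s^{\zeta-1}ds. \tag{11}$$

The left side converges in $C^r(K)$, because by (1) the norm of $f(u\,\mathbf a\cdot\mathbf y)$ is $O(1/u)$ for large $u$. The integral on the right is positive because $h$ is well formed. Hence $\ell\bigl((\mathbf a\cdot\mathbf y)^{-\zeta}\bigr)=0$ for $0<\zeta<1$.

This expression is analytic in $\zeta$ on the whole real line, so it also vanishes for $\zeta=0,-1,-2,\dots$ The powers $(\mathbf a\cdot\mathbf y)^k$ with $\mathbf a\in O$ span the polynomials, which are dense in $C^r(K)$. So $\ell=0$, and the claim follows from the Hahn–Banach theorem.

We may therefore choose a finite sum $R(\mathbf y)=\sum_j\gamma_jf(\mathbf a_j\cdot\mathbf y)$, with $\mathbf a_j\in O$ and $\gamma_j\neq0$, for which

$$\tilde\Lambda:=\sqrt{1-q}\;R+\tfrac12\nabla q\cdot\mathbf H \tag{12}$$

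is as close to $\Lambda$ in $C^r(K)$ as we please.

**Step 3: the training set.** Let $L$ be large, and write points of $\mathbb R^{n+1}$ as $\mathbf x=(x_0,L\mathbf y)$. The list $F$ is given by the following table, where $\mathbf e_i$ are the standard basis vectors of $\mathbb R^n$.

| vector | number of copies | value of $\mathbf x\cdot\mathbf v$ |
|---|---|---|
| $(0,\ \mathbf e_i/L)$ | $\lfloor m_iL^2\rfloor$ | $y_i$ |
| $(\operatorname{sgn}\gamma_j/L,\ \mathbf a_j/L)$ | $\lfloor\lvert\gamma_j\rvert L\rfloor$ | $\mathbf a_j\cdot\mathbf y+x_0\operatorname{sgn}\gamma_j/L$ |
| $(L\sqrt m,\ \mathbf 0)$ | $1$ | $L\sqrt m\,x_0$ |
| $\mathbf v^0=(0,\ \mathbf c/(\eta L))$ | $1$ | $\mathbf c\cdot\mathbf y/\eta$ |

The first row produces the drift $\mathbf H$. The second produces the feedback, and the third makes the variance sensitive to $x_0$.

Since $\mathbf c\ne\mathbf 0$ and $\mathbf c\cdot\mathbf y^*=0$, some coordinate of $\mathbf c$ is positive. So there is $\mathbf y^\dagger\in O$ with $\mathbf c\cdot\mathbf y^\dagger>0$. For large $L$, the point $(1,L\mathbf y^\dagger)$ lies in $W$, and $F$ is separable.

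Write $\mathbf G=(G_0,L\bar{\mathbf G})$. As $L\to\infty$, the following limits hold in $C^r$ for $(x_0,\mathbf y)\in[\frac12,2]\times K$:

$$\bar{\mathbf G}\to\mathbf H(\mathbf y),\qquad G_0\to R(\mathbf y),\qquad V\to x_0^2+q(\mathbf y). \tag{13}$$

For the first limit, the first row contributes $\mathbf H$ and the others contribute $O(1/L)$. For the second, the second row contributes $R$, and the third contributes $L\sqrt m f(L\sqrt m\,x_0)$, which tends to zero with all its derivatives by (1). For the last, note that $|F|=mL^2+O(L)$. The third row adds $x_0^2+o(1)$ to the mean square of the margins and $o(1)$ to their mean, while the second and fourth rows are negligible. This last limit is a convergence of quadratic forms, so it holds for all derivatives.

By the implicit function theorem, $Q$ contains a graph $x_0=\xi_L(\mathbf y)$ over $K$, with $\xi_L\to\sqrt{1-q}$ in $C^r$. On this graph, (8) becomes

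$$\mathbf y'=\bar{\mathbf G}-\lambda\mathbf y,\qquad\lambda=\tfrac12\left(G_0\,\partial V/\partial x_0+\bar{\mathbf G}\cdot\nabla_{\mathbf y}V\right).$$

By (12) and (13), $\lambda\to\tilde\Lambda$ in $C^r(K)$. So, choosing first $R$ and then $L$, we make this system as close to (10) as we please.

Define $\psi(\mathbf z)=(\xi_L(\mathbf y),L\mathbf y)$, where $\mathbf y=\mathbf y^*+\eta T^{-1}\mathbf z$. Properties 2 and 3 follow. Property 1 can be read from the table, since $K\subset O$ and $\mathbf c\cdot\mathbf y/\eta=\mathbf c\cdot\boldsymbol\delta=z_1$. Q.E.D.

## Cycles and Chaos

**Proposition 3** *With three inputs there are separable training sets for which (8) has an attracting periodic orbit. The orbit can be made to avoid $W$, or to enter and leave $W$ on every turn. With two inputs, separable $F$ and nonsingular $\Sigma$, every solution of (8) converges.*

Take $\Phi=(1-z_1^2-z_2^2)z_2-z_1$. The unit circle is a periodic orbit of $Z_\Phi$. The divergence along it is $-2z_2^2$, so it is hyperbolic and attracting, and it persists under $C^1$-small perturbations. Proposition 2 now gives an orbit on which $z_1$ changes sign. Shifting the circle to be centered at $(-2,0)$ gives one on which $z_1<0$.

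With two inputs, $Q$ is an ellipse. If (8) has a rest point, all its solutions converge. Otherwise they go around $Q$, and $\mathbf G$ never vanishes there. But then for $\mathbf u\in W$ we have $(\mathbf u\cdot\mathbf x)'=\mathbf u\cdot\mathbf G>0$ wherever $\mathbf u\cdot\mathbf x=0$, which prevents a full turn. Q.E.D.

**Proposition 4** *Let $X$ be a smooth vector field on a closed manifold $\mathcal M$ of dimension $d\ge1$, and let $\varepsilon>0$. There is a separable training set with $2d+2$ inputs for which (8) has an attracting invariant manifold diffeomorphic to $\mathcal M$. The vector field on it is within $\varepsilon$ of $X$ in $C^1$, and paths that start near it never enter $W$.*

We use two published results.

- Takens [10, Theorem 3]: for a generic vector field $X$ and function $\varphi$ on $\mathcal M$, the map $(\varphi,X\varphi,\dots,X^{2d}\varphi)$ is an embedding.
- Fenichel [11] (see also [12]): suppose a flow contracts the directions normal to a closed invariant manifold at an exponential rate exceeding twice every rate of contraction or expansion along it. Then every $C^2$-close vector field has an attracting invariant manifold that is $C^2$-close to the original one.

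Perturb $X$ slightly and choose $\varphi$, both smooth, so that Takens's map is an embedding. Subtracting a constant, we may assume $\varphi<0$. Identify $\mathcal M$ with its image in $\mathbb R^n$, $n=2d+1$, and extend $X^n\varphi$ to a smooth function $\Phi_0$ on $\mathbb R^n$. Then $Z_{\Phi_0}$ equals $X$ on $\mathcal M$.

We make $\mathcal M$ attracting by a weighted Gramian feedback, a device from control theory [13]. The linearized flow of $Z_{\Phi_0}$ acts on the normal spaces $\mathbb R^n/T_p\mathcal M$. We use it to identify these spaces along each orbit $p(\tau)$. Let $\mathbf b(\tau)$ be the class of $\mathbf e_n$ at $p(\tau)$. For $\omega>0$, put

$$\Gamma(\tau)=\int_0^1\chi(s)\,\mathbf b(\tau+s)\mathbf b(\tau+s)^{\mathsf T}ds,\qquad\chi(s)=(1-s)e^{-2\omega s}.$$

This depends only on the point $p(\tau)$, and does so smoothly.

It is also positive definite. A covector that annihilates $\mathbf b$ on an interval gives a solution of the adjoint equations

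$$\ell_j'=-\ell_{j-1}-\ell_n\,\partial_j\Phi_0\qquad(\ell_0:=0)$$

with $\ell_n\equiv0$. This forces $\ell_{n-1}\equiv0$, and so on down to $\ell_1$.

Since $-\chi'\ge2\omega\chi$, integration by parts gives $\Gamma'\succeq2\omega\Gamma-\mathbf b\mathbf b^{\mathsf T}$.

Choose a smooth function $\Phi_1$ that vanishes on $\mathcal M$ and whose differential on the normal spaces is $\boldsymbol\nu\mapsto-\mathbf b^{\mathsf T}\Gamma^{-1}\boldsymbol\nu$. Let $\Phi=\Phi_0+\Phi_1$. The flow on $\mathcal M$ is unchanged, while normal vectors now obey $\boldsymbol\nu'=-\mathbf b\mathbf b^{\mathsf T}\Gamma^{-1}\boldsymbol\nu$. Therefore

$$(\boldsymbol\nu^{\mathsf T}\Gamma^{-1}\boldsymbol\nu)'\le-2\omega\,\boldsymbol\nu^{\mathsf T}\Gamma^{-1}\boldsymbol\nu-(\mathbf b^{\mathsf T}\Gamma^{-1}\boldsymbol\nu)^2.$$

The normal rate of contraction is at least $\omega$, so for large $\omega$ Fenichel's theorem applies.

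Now use Proposition 2 with $r=2$ and a ball containing $\mathcal M$ in its interior. The perturbed manifold is $C^2$-close to $\mathcal M$, so the field on it is $C^1$-close to $X$. It has a forward invariant neighborhood on which $z_1<0$. Q.E.D.

For example, the geodesic flow of a closed hyperbolic surface is a chaotic, structurally stable flow on a 3-manifold [14]. So with eight inputs, an open set of initial weights can be drawn to an attractor with the orbit structure of that flow. On the same data, the unnormalized rule enters $W$ from every starting point.

## Lagging Estimates

Proposition 2 used the exact variance. An exponentially weighted average behaves in the same way, because its lag becomes negligible as the weights grow.

**Proposition 5** *Let $F$ be as in Proposition 2, and let $\alpha>0$ be constant. Let $U\subset\psi(B)$ be a compact region with smooth boundary, across which (8) points strictly inward. Suppose that $\mathbf x:=\mathbf w/\sqrt{V(\mathbf w)}$ starts in $U$, and that $\sigma^2(0)=V(\mathbf w(0))$ is large enough. Then under (2), $\mathbf x$ stays in $U$ and satisfies (8) with an error $O(1/t)$, while $\tau\to\infty$.*

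Put $\rho=V/\sigma^2$ and $\mathbf G_\rho=\mathbf G(\sqrt\rho\,\mathbf x)$. With $d\tau=dt/\sigma^2$ as before, (2) gives

$$\mathbf x'=\rho^{-1/2}\bigl(\mathbf G_\rho-(\mathbf x\cdot\Sigma\mathbf G_\rho)\mathbf x\bigr),\qquad\dot V=2\sqrt\rho\;\mathbf x\cdot\Sigma\mathbf G_\rho.$$

The first equation differs from (8) by $O(|\rho-1|)$. Hence there is $\delta>0$ such that, as long as $|\rho-1|\le\delta$, the point $\mathbf x$ cannot leave $U$ and $1/2\le\dot V\le C$.

The lag $\Delta=V-\sigma^2$ satisfies $\dot\Delta=\dot V-\alpha\Delta$ and $\Delta(0)=0$. So $0\le\Delta\le C/\alpha$ during this time, and $|\rho-1|\le C'/(V(\mathbf w(0))+t)$. For large $V(\mathbf w(0))$ this is always less than $\delta$, so these bounds hold forever. Finally, $\sigma^2$ grows at most linearly, so $\tau\to\infty$. Q.E.D.

The limit set of such a path is an invariant set of (8) inside $U$. Taking $U$ to be a small trapping neighborhood, we see that the cycles of Proposition 3 and the manifolds of Proposition 4 still attract an open set of initial weights.

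## A Property to Guarantee Learning

We return to (2) with any number of categories, and show that the condition of Proposition 1 is the only obstacle. The argument is a version of Novikoff's [15].

**Proposition 6** *The normalized rule enters $W$ for every separable training set and every initial condition if and only if*

$$\liminf_{t\to\infty}\theta(t)/t=0. \tag{14}$$

Necessity is Proposition 1. For sufficiency, take a unit vector $\mathbf u\in W$, and let $\gamma=\min_{\mathbf v}\mathbf u\cdot\mathbf v>0$. By (3) and (5), $\sigma_p^2\le C(1+\theta)$ for every group.

Suppose the path never enters $W$. Then at each time some training vector has $f\ge\epsilon$, and none pushes against $\mathbf u$. So

$$\mathbf u\cdot\dot{\mathbf w}\ \ge\ \frac{\epsilon\gamma}{\sqrt{C(1+\theta)}}. \tag{15}$$

Since $\theta$ is non-decreasing,

$$|\mathbf w(t)|\ \ge\ \mathbf u\cdot\mathbf w(0)+\frac{\epsilon\gamma\,t}{\sqrt{C(1+\theta(t))}}.$$

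By (14), the right side divided by $\sqrt t$ is unbounded. This contradicts (3). Q.E.D.

Condition (14) holds if $t\alpha(t)\to0$, and in particular if the estimate is eventually frozen. However, it defeats the purpose of the estimate. Suppose there is one group, $F$ is separable, $\Sigma$ is nonsingular, and $f>0$ everywhere, as for the entropy error. If $V/\sigma^2$ stayed bounded, so would all the normalized margins. Then (15) would hold with some positive $\epsilon$ even inside $W$, and we would reach the same contradiction. So every schedule that keeps the guarantee underestimates the variance by an unbounded factor.

## Other Versions of the Rule

If one differentiates through $\sigma(\mathbf w)$, the rule is true gradient descent. The normalized error then decreases along every non-constant path, and there are no cycles. The behavior found here comes from treating the estimate as a constant.

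One could instead normalize by the variance of the output over both categories, as batch normalization does. For our mirror-image categories this is the mean square of the margins. Propositions 2–5 then still hold for the entropy error. Choose all $s_i<1/2$, and replace $q$ by $\sum_i m_iy_i^2/m$.

The truncated quadratic $h(s)=\max(b-s,0)^2$, which Wittner and Denker regard as representative, is not smooth. Propositions 1 and 6 apply to it nonetheless, since they use only that $f$ is locally Lipschitz and $C_0$ is finite. The proof of Proposition 2 applies with $r=0$. That is enough to trap the direction of the weights in a thin annulus, around which it circulates forever.

The training sets of Proposition 2 are large and badly scaled, and we make no claim that they are typical. We have also not shown that the plain average $\alpha=1/(1+t)$ admits arbitrary dynamics. For that schedule we have proved only that the guarantee is lost.
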